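\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remarks}[Thm]{Remarks}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide,label=\textbf{\upshape(\alph*)},labelindent=0pt}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}\newcommand{\dd}{\,\mathrm d}\newcommand{\e}{\mathrm e}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[An optimal normal approximation error bound]{The optimal normal approximation error bound for interval probabilities of Bernoulli convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For binomial, hypergeometric and Poisson laws, and more generally for Bernoulli convolutions and their limits, Mattner (2025) bounded the error of the usual normal approximation to interval probabilities by $0.6879/\sigma$, where $\sigma$ is the standard deviation. We show that the optimal constant for this class is $0.468822\ldots$, and we determine the extremal laws. For distribution functions, we lower Mattner's constant $0.3440$ to $0.3$.
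\end{abstract}
\maketitle

\setcounter{section}{-1}
\section{Introduction}

A \emph{Bernoulli convolution} is the law of a finite sum of independent indicator variables. Let $\cP$ be the set of all laws on $\Z$ which are limits, weakly and with their first two moments, of integer shifts of Bernoulli convolutions. It contains the binomial and Poisson laws, and by Vatutin and Mikhailov \cite{VM} the hypergeometric ones.

For a law $P$ with distribution function $F$, mean $\mu$ and standard deviation $\sigma>0$, put $G(x)\coloneqq\Phi(\frac{x-\mu}\sigma)$ and
\[
 \Delta(P)\coloneqq\sup_I\big|P(I)-(G(b)-G(a))\big|,
\]
where $I$ runs through all intervals and $a\le b$ are its boundary points in $[-\infty,\infty]$. Mattner \cite[Theorem 1.1 and Remarks 1.2]{M} proved
\begin{equation}\label{old}
 \Delta(P)\le\frac{0.6879}\sigma\quad\text{and}\quad
 \|F-G\|_\infty\le\frac{0.3440}\sigma\qquad\text{for }P\in\cP,
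\end{equation}
and expected that neither constant is optimal. For binomial laws he obtained $0.6379$ and $0.3190$. We know of no better constants valid for all Bernoulli convolutions, or for all binomial laws. Optimal bounds are available for symmetric binomial and hypergeometric laws, see Mattner and Schulz \cite{MS}.

The second bound in \eqref{old} comes from a Berry--Esseen inequality of Shevtsova \cite{Sh}, and the first by doubling. This route cannot lead below $0.532/\sigma$, however much the Berry--Esseen inequality is improved, since by Schulz \cite[p.~16]{S} the second constant is at least $0.2660$.

Here we treat the two boundary points together. Theorem~\ref{main} gives the optimal constant for $\Delta(P)$. It turns out to be the one which Baillon, Cominetti and Vaisman \cite{BCV} found for intervals consisting of a single point. Theorem~\ref{kol} concerns distribution functions. The proofs are in sections \ref{aux}--\ref{pmain}. They use no Berry--Esseen theorem, and their numerical part consists of evaluating explicit functions at a few points.

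We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $Z$ for a standard normal random variable, $x_\pm\coloneqq\max\{\pm x,0\}$, and $I_j(\lambda)\coloneqq\frac1\pi\int_0^\pi\e^{\lambda\cos t}\cos(jt)\dd t$ for the modified Bessel functions.

\section{Normal approximations to interval probabilities}\label{smain}

According to \cite[Theorem 1 and Remark 1]{BCV}, the supremum of $\sigma P(\{k\})$ over all Bernoulli convolutions $P$ and all $k\in\Z$ is
\[
 \eta\coloneqq\max_{\lambda>0}\sqrt\lambda\,\e^{-\lambda}I_0(\lambda)=0.468822\ldots,
\]
where the maximum is attained at $\lambda^*=0.78997\ldots\,$.

\begin{Thm}\label{main}
Let $P$ be a binomial, hypergeometric or Poisson law, or any other member of $\cP$, with mean $\mu$ and standard deviation $\sigma>0$. Then every interval $I$ with boundary points $a\le b$ satisfies
\begin{equation}\label{new}
 \Big|P(I)-\Big(\Phi\big(\tfrac{b-\mu}\sigma\big)-\Phi\big(\tfrac{a-\mu}\sigma\big)\Big)\Big|
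 \ \le\ \frac\eta\sigma\ <\ \frac{0.4689}\sigma .
\end{equation}
No constant smaller than $\eta$ is valid for all Bernoulli convolutions. More precisely,
\begin{equation}\label{fine}
 \Delta(P)\ \le\ \max\Big\{\max_{k\in\Z}P(\{k\}),\ \frac{0.467}\sigma\Big\},
\end{equation}
and $\Delta(P)=\eta/\sigma$ holds iff $P$ is an integer shift of the law of the difference of two independent Poisson variables, each with mean $\lambda^*/2$.
\end{Thm}

\begin{Remarks}\label{rems}
\begin{parts}
\item For teaching, one may round the bound up to $0.47/\sigma$, or to $1/(2\sigma)$.
\item Every law on $\Z$ with $0<\sigma<\infty$ satisfies $\Delta(P)\ge\Phi(1/\sigma)-\frac12$. Hence
\[
 \frac{0.3413}{1\vee\sigma}\ \le\ \Delta(P)\ \le\ \frac{0.4689}\sigma\qquad\text{for }P\in\cP .
\]
The constant on the left was $0.2773$ in \cite{M}. For a related lower bound in the symmetric case see \cite[Theorem 1.3]{MS}.
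\item The optimality of $\eta$ refers to the class $\cP$, for which \eqref{old} was proved. We do not determine the best constant for the three named families alone. It is at least $1/\sqrt{2\e}=0.4288\ldots$ by \cite[Remark 1.2(f)]{M}, so $\eta$ exceeds it by less than $10\%$.
\item For large $\sigma$, expansions with correction terms, such as Neammanee's \cite{N}, give more precise information. The difficulty in Theorem~\ref{main} lies with moderate $\sigma$.
\end{parts}
\end{Remarks}

\section{Normal approximations to distribution functions}\label{skol}

For unbounded intervals a smaller constant is available.

\begin{Thm}\label{kol}
Let $P\in\cP$ have standard deviation $\sigma>0$. Then
\[
 \|F-G\|_\infty\ \le\ \frac{0.3}\sigma .
\]
If $\sigma\ge2$, then $0.3$ can be replaced by $0.276$.
\end{Thm}

\begin{Remarks}
\begin{parts}
\item Theorems \ref{main} and \ref{kol} also improve the special binomial constants $0.6379$ and $0.3190$ of \cite[section 2]{M}. For binomial laws which are not too skew, the parameter dependent bounds for $\|F-G\|_\infty$ of \cite{S} remain better.
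\item The constant $0.3$ is not claimed to be optimal. Schulz's lower bound $0.2660$ shows that it cannot be replaced by $\eta/2$.
\end{parts}
\end{Remarks}

\section{Auxiliary inequalities}\label{aux}

From now on $P\in\cP$ has variance $\lambda=\sigma^2>0$, and $f(t)\coloneqq\int\e^{it(x-\mu)}\dd P(x)$. We use the following functions of $t\in\mathopen]0,\pi\mathclose[$:
\begin{gather*}
 \tau\coloneqq\frac t2,\qquad y\coloneqq\sin\tau,\qquad
 w\coloneqq\e^{-\lambda(1-\cos t)}=\e^{-2\lambda y^2},\qquad g\coloneqq\e^{-\lambda t^2/2},\\
 z\coloneqq\frac fw,\qquad \beta\coloneqq\frac gw\le1,\qquad d\coloneqq\cot\tau-\frac\beta\tau .
\end{gather*}
Here $w$ is the characteristic function of the symmetric Poisson difference law with variance $\lambda$. So $z$ compares $P$ with that law, and $d$ compares that law with the normal one.

Put $\av u\coloneqq\sqrt{2\lambda/\pi}\int_0^\pi u(t)\dd t$. Substitution gives
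\begin{equation}\label{subst}
 \av{g\,u(t)}=\E\big[u\big(\tfrac{|Z|}\sigma\big);\,|Z|<\pi\sigma\big],\qquad
 \av{w\cos\tau\;u(y)}=\E\big[u\big(\tfrac{|Z|}{2\sigma}\big);\,|Z|<2\sigma\big].
\end{equation}
The first inequality of the next lemma is the one on which \cite{BCV} rests.

\begin{Lem}\label{cf}
With $\kappa(t)\coloneqq\max\{1-\frac{t^2}{24},\,0.9\}$, we have
\[
 |z|\le1,\qquad 1-|z|^2\le\frac{\lambda t^4}8,\qquad |z-1|\le\frac{\lambda t^3}6\,\kappa(t).
\]
\end{Lem}

\begin{proof}
Under convolution, the functions $z$ multiply and the variances add. For $|z_j|\le1$ we have $1-\prod|z_j|^2\le\sum(1-|z_j|^2)$ and $|\prod z_j-1|\le\sum|z_j-1|$. The claims are also preserved by shifts and limits. So we may assume $f(t)=\e^{-ipt}(q+p\e^{it})$ with $q=1-p$ and $\lambda=pq\le\frac14$.

Then $|z|^2=(1-4\lambda y^2)\e^{4\lambda y^2}\le1$. Using $y\le\tau\e^{-\tau^2/6}$ and $\cos\tau\le\e^{-\tau^2/2}$, we get
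\[
 -\frac{\mathrm d}{\mathrm dt}|z|^2=16\lambda^2y^3\cos\tau\;\e^{4\lambda y^2}\le16\lambda^2\tau^3\le\frac{\lambda t^3}2,
\]
and hence the second claim.

Next, $f'+\lambda f\sin t=-i\lambda(1-\cos t)\e^{-ipt}(q-p\e^{it})$ and $|q-p\e^{it}|^2=1-4\lambda\cos^2\tau$. Therefore
\[
 |z'|\le\lambda(1-\cos t)\,\e^{2\lambda(\sin^2\tau-\cos^2\tau)}=\lambda(1-\cos t)\,\e^{-2\lambda\cos t}.
\]
For $t\le\frac\pi2$ this gives $|z-1|\le\lambda(t-\sin t)\le\frac{\lambda t^3}6(1-\frac{t^2}{24})$, and the last factor is below $0.9$ at $t=\frac\pi2$. For $t\ge\frac\pi2$ it gives
\[
 |z'|\le\frac{\lambda t^2}2\exp\Big(-\frac{t^2}{12}-\frac{\cos t}2\Big)\le0.9\,\frac{\lambda t^2}2 .
\]
Indeed, $\frac{t^2}{12}+\frac{\cos t}2$ is convex on $[\frac\pi2,\pi]$ and has value $0.1075\ldots$ and slope $0.0005\ldots$ at $t=2.28$, so it exceeds $0.107>-\log0.9$ there. Integration completes the proof.
\end{proof}

The remaining quantities depend on $\lambda$ only. Put
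\begin{align*}
 N_j&\coloneqq\av{w\cos(jt)}=\sqrt{2\pi\lambda}\,\e^{-\lambda}I_j(\lambda),&
 C&\coloneqq\av{w\cos^2\tau}=\tfrac12(N_0+N_1),\\
 M&\coloneqq\E\big[(\tfrac{Z^2}2-1)_+;\,|Z|<2\sigma\big],&
 Y&\coloneqq0.138\,M+\frac{0.0204}\lambda .
\end{align*}
Thus $M=0$ for $\lambda\le\frac12$, and otherwise $M=m(\sqrt2)-m(2\sigma)<0.129$ with $m(x)\coloneqq x\varphi(x)-\Phi(-x)$. We recall the standard inequalities $I_0\ge I_1\ge I_2\ge\ldots>0$ on $]0,\infty[$.

\begin{Lem}\label{dlem}
Define $\xi\coloneqq2\lambda(\tau^2-y^2)-\log\frac{\tan\tau}\tau$, so that $d=(1-\e^{-\xi})\cot\tau$. Then
\[
 d_-\le\frac{0.16}\sigma,\qquad \xi_+\cos\tau\le0.338\,y^2(2\lambda y^2-1)_+,\qquad \av{wd^2}\le Y .
\]
\end{Lem}

\begin{proof}
1. Put $\theta\coloneqq t^2/\pi^2$ and $c\coloneqq\frac{\pi^2}2-2$. The function $1-\tau\cot\tau$ is a power series in $\theta$ with nonnegative coefficients, equal to $0$ at $\theta=0$ and to $1$ at $\theta=1$. Hence it is at most $\theta$. Further,
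\[
 t^{-4}\big(\tfrac{t^2}2-1+\cos t\big)=\tfrac16\int_0^1(1-s)^3\cos(st)\dd s
\]
decreases on $]0,\pi]$. This and convexity give $\beta\le\e^{-c\lambda\theta^2}\le1-\theta+\theta\e^{-c\lambda\theta}$. So $-\tau d=\beta-\tau\cot\tau\le\theta\e^{-c\lambda\theta}$, that is,
\[
 d_-\le\frac{2t}{\pi^2}\exp\Big(-\big(\tfrac12-\tfrac2{\pi^2}\big)\lambda t^2\Big).
\]
Maximising over $t$ yields the first claim. With $w\le\e^{-2\lambda t^2/\pi^2}$ we also get
\begin{equation}\label{dminus}
 \av{wd_-^2}\le\frac4{\pi^4\lambda}\Big(2-\frac4{\pi^2}\Big)^{-3/2}\le\frac{0.0204}\lambda .
\end{equation}

2. With Riemann's zeta function,
\[
 \log\frac{\tan\tau}\tau=\sum_{n\ge1}\frac{4^n-2}n\zeta(2n)\Big(\frac\tau\pi\Big)^{2n}
 \ge\sum_{n\ge1}(4n-2)\zeta(2n)\Big(\frac\tau\pi\Big)^{2n}=\frac{\tau^2}{y^2}-1 .
\]
Hence $\xi\le(\tau^2/y^2-1)(2\lambda y^2-1)$. Write $3(\tau^2-y^2)/y^4=\sum_{n\ge0}\alpha_ny^{2n}$ and $1/\cos\tau=\sum_{n\ge0}\gamma_ny^{2n}$. By the series for $\arcsin^2y$ and $(1-y^2)^{-1/2}$, the $\alpha_n$ start with $1,\frac8{15},\frac{12}{35}$, the $\gamma_n$ start with $1,\frac12,\frac38$, and
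\[
 \frac{\alpha_{n+1}}{\alpha_n}=\frac{2(n+2)^2}{(n+3)(2n+5)}\le\frac{2n+1}{2n+2}=\frac{\gamma_{n+1}}{\gamma_n}\qquad\text{for }n\ge1 .
\]
So $\alpha_n\le\gamma_n$ except for $\alpha_1=\gamma_1+\frac1{30}$. Since $y^2\cos\tau\le0.385$, it follows that
\[
 \Big(\frac{\tau^2}{y^2}-1\Big)\cos\tau\le\frac{y^2}3\Big(1+\frac{y^2\cos\tau}{30}\Big)\le0.338\,y^2,
\]
which proves the second claim.

3. The maximum of $(1-\e^{-x})^2/x$ over $x>0$ is $0.4072\ldots$, attained where $\e^x=1+2x$. So step 2 and \eqref{subst} give
\[
 \av{wd_+^2}\le0.408\av{w\,\xi_+\cot^2\tau}\le0.138\av{w\cos\tau\,(2\lambda y^2-1)_+}=0.138\,M .
\]
Adding \eqref{dminus} yields the third claim.
\end{proof}

\begin{Lem}\label{mono}
The functions $C$, $N_2$ and $M$ of $\lambda$ are increasing, and $C\le1$. The function $N_0$ increases strictly on $]0,\lambda^*]$ to $\sqrt{2\pi}\,\eta<1.1752$ and decreases strictly on $[\lambda^*,\infty[$.
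\end{Lem}

\begin{proof}
The claim for $M$ is obvious. By \eqref{subst}, $C=\E\big[(1-\frac{Z^2}{4\lambda})_+^{1/2}\big]$. By Poisson's integral for $I_2$, the function $N_2$ is a positive constant times $\int_0^{2\lambda}u^{3/2}(2-\frac u\lambda)^{3/2}\e^{-u}\dd u$.

Let $k(u)\coloneqq(1-u^2/4)^{-1/2}$ for $u<2$ and $k(u)\coloneqq0$ for $u\ge2$. For $c>0$ we have
\[
 N_0-c=\sqrt{2\lambda/\pi}\int_0^\infty\e^{-\lambda u^2/2}\,(k(u)-c)\dd u .
\]
A Laplace transform has at most as many real zeros as the transformed function has sign changes \cite[Part V, Problem 80]{PS}. So $N_0$ takes each value $c>1$ at most twice, and each value $c\le1$ at most once. Since $N_0$ is continuous with $N_0(0+)=0$, $N_0(\lambda^*)>1$ and $N_0(\infty)=1$, the claim follows.
\end{proof}

The left part of Table~\ref{tab} lists values of these functions. Its right part is explained in section~\ref{pmain}.

\begin{table}[ht]
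\begin{tabular}{c|cccc|cc}
$\lambda$&$N_0$&$C$&$N_2$&$M$&$h=1$&$|h|\ge2$\\\hline
0.47&1.1342&0.6969&0.0303&0&1.100&1.162\\
0.6&1.1637&0.7490&0.0495&0.0035&1.123&1.157\\
0.8&1.1752&0.8057&0.0850&0.0217&1.142&1.156\\
1&1.1675&0.8444&0.1252&0.0437&1.160&1.163\\
1.25&1.1486&0.8776&0.1783&0.0684&1.167&1.162\\
1.5&1.1281&0.9003&0.2315&0.0875&1.168&1.159\\
1.75&1.1094&0.9165&0.2826&0.1012&1.164&1.156\\
2&1.0937&0.9284&0.3306&0.1106&1.159&1.166\\
2.5&1.0703&0.9446&0.4153&0.1212&1.145&1.163\\
3&1.0551&0.9548&0.4854&0.1258&1.136&1.164\\
3.5&1.0449&0.9619&0.5427&0.1277&1.131&1.166\\
4&1.0378&0.9670&0.5897&0.1285&1.126&1.168\\
4.5&1.0327&0.9709&0.6287&0.1288&1.135&1.169
\end{tabular}
\medskip
\caption{All entries are upper bounds. The last two columns bound R.H.S.\eqref{CS} from the $\lambda$ of their row up to that of the next row, and in the last row up to $\infty$.}\label{tab}
\end{table}

\section{Proofs for section \ref{skol}}\label{pkol}

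We use the classical inversion formulae, valid for $j\in\Z$,
\begin{align}
 F\big(j-\tfrac12\pm\tfrac12\big)&=\frac12+\frac1{2\pi}\int_0^\pi
   \frac{\operatorname{Im}\big(\e^{i(j-\mu)t}\,\e^{\pm i\tau}\,\overline f\,\big)}{\sin\tau}\dd t,\label{invF}\\
 G(j)&=\frac12+\frac1{2\pi}\int_0^\infty\frac{g\,\sin((j-\mu)t)}\tau\dd t.\label{invG}
\end{align}
The first holds because $\frac1\pi\int_0^\pi\sin((2n+1)\tau)/\sin\tau\dd t$ is the sign of $2n+1$ for $n\in\Z$.

The function $F-G$ decreases on each $[j,j+1[$. Hence its values, its left limits and its limits at $\pm\infty$ all lie between
\begin{equation}\label{range}
 \inf_{k\in\Z}\big(F(k-1)-G(k)\big)\quad\text{and}\quad\sup_{\ell\in\Z}\big(F(\ell)-G(\ell)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{kol}]
1. Every law with finite positive variance satisfies $\|F-G\|_\infty\le0.541$, see \cite{CKM} or \cite[section 5]{M}. As $0.541\sqrt{0.3}<0.3$, we may assume $\lambda\ge0.3$.

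2. Subtract \eqref{invG} from \eqref{invF}. On $]0,\pi[$, the resulting integrand has modulus at most
\[
 w\,\Big|\overline z(\cot\tau\pm i)-\frac\beta\tau\Big|
 =w\,\Big|\overline z(d\pm i)+\frac\beta\tau(\overline z-1)\Big|
 \le w\Big(1+\frac{d^2}2\Big)+g\,\frac{\lambda t^2\kappa(t)}3,
\]
by Lemma~\ref{cf}. For $t\ge\pi$, its modulus is at most $2g/t\le g\lambda t^2\kappa(t)/3$, since $\lambda\ge0.3$. So \eqref{range} and Lemma~\ref{dlem} give
\begin{equation}\label{kolb}
 \sqrt{2\pi}\,\sigma\|F-G\|_\infty\le\frac{N_0}2+\frac Y4+\frac V6,\qquad
 V\coloneqq\E\big[Z^2\kappa(Z/\sigma)\big].
\end{equation}

3. The function $V$ of $\lambda$ is increasing and at most $1$. With $s\coloneqq\sqrt{2.4\lambda}$ and $v\coloneqq2\Phi(s)-1-2s\varphi(s)$, it equals $0.9+\frac v{10}-\frac{3v-2s^3\varphi(s)}{24\lambda}$. In particular $V(1)<0.925$ and $V(1.5)<0.937$. Lemma~\ref{mono} and Table~\ref{tab} now bound R.H.S.\eqref{kolb} as follows:
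\[
\begin{array}{c|ccccccc}
\lambda&[0.3,0.47]&[0.47,0.6]&[0.6,0.8]&[0.8,1]&[1,1.5]&[1.5,4]&[4,\infty[\\\hline
&0.7384&0.7471&0.7511&0.7497&0.7481&0.7386&0.6914
\end{array}
\]
Since $0.3\sqrt{2\pi}>0.7519$ and $0.276\sqrt{2\pi}>0.6918$, both claims follow.
\end{proof}

\section{Proofs for section \ref{smain}}\label{pmain}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{range}, $\Delta(P)$ is at most the supremum over $k,\ell\in\Z$ of
\begin{equation}\label{D}
 D\coloneqq\big(F(\ell)-G(\ell)\big)+\big(G(k)-F(k-1)\big).
\end{equation}
Put $h\coloneqq\ell-k$, which may be negative. If $h=0$, then $D=P(\{k\})$. If $h=-1$, then $D=G(k)-G(k-1)\le1/(\sqrt{2\pi}\,\sigma)$. To get \eqref{fine}, we show in steps 1--6 that
\begin{equation}\label{goal}
 \sigma D\le0.467\qquad\text{if }h=1\text{ or }|h|\ge2 .
\end{equation}

\smallskip
1. \emph{The case $\lambda\le0.47$.} By Theorem~\ref{kol}, it suffices to bound one of the two summands in \eqref{D} by $0.167/\sigma$.

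If $h\ge1$, then $\ell\ge\mu+\frac12$ or $k\le\mu-\frac12$. So one summand is at most $\Phi(-\frac1{2\sigma})$. The function $\sigma\Phi(-\frac1{2\sigma})$ is increasing, and is below $0.16$ at $\sigma^2=0.47$.

If $h\le-2$, then $k\ge\mu+1$ or $\ell\le\mu-1$. By reflection we may assume $\delta\coloneqq k-\mu\ge1$. The second summand is at most $P([k,\infty[)$. For $\delta\le2$ we have
\[
 P([k,\infty[)\le\int\frac{(x-k+1)(x-k+2)}2\dd P(x)=\frac{\lambda+(1-\delta)(2-\delta)}2\le\frac\lambda2,
\]
and for $\delta>2$ Chebyshev's inequality gives the bound $\lambda/4$. Finally $\sigma\lambda/2<0.162$.

\smallskip
2. \emph{A bound for both boundary points together.} Put
\[
 A\coloneqq\frac{\sin((h+1)\tau)}{\sin\tau},\qquad B\coloneqq\frac{\beta\sin(h\tau)}\tau,\qquad
 H\coloneqq A-B=\cos(h\tau)+d\sin(h\tau),
\]
and $c\coloneqq\frac{k+\ell}2-\mu$. From \eqref{invF} and \eqref{invG},
\[
 D=\frac1\pi\int_0^\pi w\operatorname{Re}\big(\e^{-ict}(zA-B)\big)\dd t
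   -\frac1\pi\int_\pi^\infty g\cos(ct)\frac{\sin(h\tau)}\tau\dd t .
\]
We apply the Cauchy--Schwarz inequality with weight $w$ to the first integral, and $\int_\pi^\infty(g/t)\dd t\le\e^{-\pi^2\lambda/2}/(\pi^2\lambda)$ to the second. This gives
\begin{equation}\label{CS}
 \sqrt{2\pi}\,\sigma D\le\sqrt{N_0T}+\frac{0.162}\sigma\,\e^{-\pi^2\lambda/2},\qquad
 T\coloneqq\av{w\,|zA-B|^2}.
\end{equation}
To bound $T$ we use the identity
\begin{equation}\label{id}
 |zA-B|^2=H^2+AB\,|z-1|^2-(1-|z|^2)AH,
\end{equation}
which follows from $2\operatorname{Re}z=1+|z|^2-|z-1|^2$. It has no term linear in $\operatorname{Im}z$, so the skewness of $P$ enters only to the second order.

\smallskip
3. \emph{The case $h=1$.} Here $A=2\cos\tau\ge0$, $B=\cos\tau-d\sin\tau$ and $H=(2-\e^{-\xi})\cos\tau$.

Where $H\ge0$, the last term in \eqref{id} can be dropped, and $H^2\le(1+2\xi_+)\cos^2\tau$. For $\xi\le0$ this is clear, and for $\xi\ge0$ it holds because $(2-\e^{-\xi})^2$ has derivative at most $2$. By Lemma~\ref{dlem} and \eqref{subst},
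\[
 2\av{w\,\xi_+\cos^2\tau}\le0.676\,\E\Big[\frac{Z^2}{4\lambda}\Big(\frac{Z^2}2-1\Big)_+;\,|Z|<2\sigma\Big]
 \le\min\Big\{0.676\,M,\frac{0.119}\lambda\Big\},
\]
as $\E[Z^2(\frac{Z^2}2-1)_+]=3\sqrt2\,\varphi(\sqrt2)+\Phi(-\sqrt2)<0.702$.

Where $H<0$, the first and last terms in \eqref{id} sum to at most
\[
 H^2-AH=-BH=d^2\sin^2\tau-\cos^2\tau\le d^2 .
\]
There we also have $\frac{\pi-t}2\le\cot\tau<d_-\le0.16/\sigma$. So these two terms contribute at most $\sqrt{2\lambda/\pi}\cdot2\,(0.16/\sigma)^3\le0.007/\lambda$ to $T$ on this set.

For the middle term, $wAB=2g\frac{\sin t}t$. We claim $\kappa(t)^2\frac{\sin t}t\le\e^{-0.235t^2}$, and use $\frac{\sin t}t\le\exp(-\frac{t^2}6-\frac{t^4}{180})$. Where $\kappa=1-\frac{t^2}{24}$, the claim follows from $\kappa^2\le\e^{-t^2/12}$. Where $\kappa=0.9$, it follows from $\kappa^2\le\e^{-0.2107}$ and $0.2107+\frac{t^4}{180}\ge0.0684\,t^2$. Hence Lemma~\ref{cf} and $\E Z^6=15$ give
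\[
 \av{wAB\,|z-1|^2}\le\frac56\,\frac{\lambda^{5/2}}{(\lambda+0.47)^{7/2}}\le0.219,
\]
the maximum being at $\lambda=1.175$. Altogether,
\begin{equation}\label{T1}
 T\le C+\min\Big\{0.676\,M,\frac{0.119}\lambda\Big\}+\frac{0.007}\lambda+0.219\qquad\text{if }h=1 .
\end{equation}

\smallskip
4. \emph{The case $|h|\ge2$.} We bound the three terms of \eqref{id} separately. We have $H^2\le\cos^2(h\tau)+d\sin(ht)+d^2$ and $\av{w\sin^2(ht)}=\frac12(N_0-N_{2|h|})\le\frac12N_0$. So Lemma~\ref{dlem} and the Cauchy--Schwarz inequality give
\begin{equation}\label{a}
 \av{wH^2}\le\av{w\cos^2(h\tau)}+\sqrt{N_0Y/2}+Y .
\end{equation}

For the other two terms define, for $r\ge0$,
\begin{align*}
 U(r)&\coloneqq\tfrac19\,\E\big[Z^4\sin^2(\sqrt r\,Z/2)\big]=\tfrac1{18}\big(3-(r^2-6r+3)\e^{-r/2}\big),\\
 W(r)&\coloneqq\tfrac18\,\E\big[Z^2\sin^2(\sqrt r\,Z/2)\big]=\tfrac1{16}\big(1-(1-r)\e^{-r/2}\big).
\end{align*}
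Their derivatives are $\frac1{36}(r^2-10r+15)\e^{-r/2}$ and $\frac1{32}(3-r)\e^{-r/2}$, and $U(\infty)=\frac16$. So each function is increasing and concave up to its global maximiser, which is $5-\sqrt{10}$ for $U$ and $3$ for $W$. Each therefore lies below its tangent at $r=1$, and we get
\begin{equation}\label{UW}
 U(r)\le\min\{0.27,\ 0.133+0.1011\,r\},\qquad W(r)\le\min\{0.091,\ 0.0246+0.038\,r\}.
\end{equation}

Let $S\coloneqq\sin^2((h+\frac12)\tau)$. Then $\sin((h+1)\tau)\sin(h\tau)=S-\sin^2\frac\tau2\le S\cos^2\frac\tau2$. With $x\cot x\le1-\frac{x^2}3$, this yields
\[
 wAB\le\frac{gS}t\cot\frac t4\le\frac{4gS}{t^2}\,\e^{-t^2/48}.
\]
Also $\kappa(t)^2\le\e^{-t^2/48}$ for $t\le\pi$. Putting $\lambda'\coloneqq\lambda+\frac1{12}$, we obtain from Lemma~\ref{cf}
\begin{equation}\label{b}
 \av{wAB\,|z-1|^2}\le\av{\frac{\lambda^2t^4}9\,S\,\e^{-\lambda't^2/2}}
 \le\Big(\frac\lambda{\lambda'}\Big)^{5/2}U\Big(\frac{(h+\frac12)^2}{\lambda'}\Big).
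\end{equation}
Finally $-AH\le(A-H)^2/4=B^2/4\le\beta\sin^2(h\tau)/t^2$, so Lemma~\ref{cf} and \eqref{subst} give
\begin{equation}\label{c}
 -\av{w(1-|z|^2)AH}\le\av{g\,\frac{\lambda t^2}8\sin^2(h\tau)}\le W\Big(\frac{h^2}\lambda\Big).
\end{equation}
Since $\av{w\cos^2(h\tau)}=\frac12(N_0+N_{|h|})$, the bounds \eqref{a}--\eqref{c} imply
\begin{equation}\label{T2}
 T\le\frac{N_0+N_2}2+\sqrt{N_0Y/2}+Y+0.27\Big(\frac\lambda{\lambda'}\Big)^{5/2}+0.091\qquad\text{if }|h|\ge2 .
\end{equation}

\smallskip
5. \emph{A variant of \eqref{T2} for $\lambda\ge4.5$.} Let $|h|\ge2$ and $r\coloneqq h^2/\lambda$. From $w\ge g$ and \eqref{subst},
\[
 \av{w\cos^2(h\tau)}\le N_0-\av{g\sin^2(h\tau)}\le N_0-\tfrac12(1-\e^{-r/2})+2\Phi(-\pi\sigma),
\]
and $2\Phi(-\pi\sigma)<10^{-9}$. As $(h+\frac12)^2/\lambda'\le\frac{25}{16}r$, the sum of the bounds \eqref{b} and \eqref{c} is, by \eqref{UW}, at most $\min\{0.361,\,0.1576+0.196\,r\}$.

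The convex function $0.1576+0.196\,r-\frac12(1-\e^{-r/2})$ is below $0.1592$ at $r=0$ and at $r=1.05$, and hence in between. For $r\ge1.05$ we have $0.361-\frac12(1-\e^{-r/2})<0.157$. Thus
\begin{equation}\label{T3}
 T\le N_0+\sqrt{N_0Y/2}+Y+0.16\qquad\text{if }|h|\ge2\text{ and }\lambda\ge4.5 .
\end{equation}

\smallskip
6. \emph{Evaluation for $\lambda\ge0.47$.} Let $\lambda\in[\lambda_1,\lambda_2]$, where $\lambda_1<\lambda_2$ are consecutive arguments in Table~\ref{tab}. By Lemma~\ref{mono}, the right hand sides of \eqref{CS}, \eqref{T1} and \eqref{T2} can only increase under the following replacements, made also within $Y$:
\begin{itemize}
\item $N_0$ by $1.1752$ if $\lambda_1<1$, and by $N_0(\lambda_1)$ otherwise;
\item $C$, $N_2$, $M$ and $\lambda/\lambda'$ by their values at $\lambda_2$;
\item $1/\lambda$ and $\e^{-\pi^2\lambda/2}/\sigma$ by their values at $\lambda_1$.
\end{itemize}
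For $\lambda\ge4.5$ we do the same with $C\le1$ and $M\le0.129$, and with \eqref{T3} in place of \eqref{T2}. The results are the last two columns of Table~\ref{tab}. For example, for $h=1$ and $\lambda\in[1.5,1.75]$ we get
\[
 \sqrt{2\pi}\,\sigma D\le\sqrt{1.1281\,(0.9165+0.0685+0.0047+0.219)}+0.0001<1.168 .
\]
All entries in these two columns are below $1.17<0.467\sqrt{2\pi}$. This proves \eqref{goal}, and hence \eqref{fine}.

\smallskip
7. \emph{Single points and optimality.} As in \cite{BCV}, we have for $k\in\Z$
\[
 P(\{k\})=\frac1\pi\int_0^\pi w\operatorname{Re}\big(z\,\e^{-i(k-\mu)t}\big)\dd t\le\e^{-\lambda}I_0(\lambda)\le\frac\eta\sigma .
\]
Together with \eqref{fine} and $0.467<\eta$, this proves \eqref{new}. It also shows that $\Delta(P)=\eta/\sigma$ holds iff both inequalities above are equalities for some $k$. By $|z|\le1$ and Lemma~\ref{mono}, this means that $\lambda=\lambda^*$ and that $P$, shifted by $-k$, has the characteristic function $w$. These are the laws named in the theorem.

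The law with characteristic function $w$ and variance $\lambda^*$ is the limit, weakly and with its first two moments, of the binomial convolutions $\mathrm B_{n,\lambda^*/(2n)}*\mathrm B_{n,1-\lambda^*/(2n)}$ shifted by $-n$. So it belongs to $\cP$, and the intervals $\{n\}$ show that $\eta$ cannot be lowered for Bernoulli convolutions.
\end{proof}

\begin{proof}[Proof of Remark \ref{rems}\textup{(b)}]
Choose $k\in\Z$ with $\mu\in[k,k+1]$. Then $P(]k,k+1[)=0$, while $G(k+1)-G(k)\ge\Phi(1/\sigma)-\frac12$. Since $\Phi$ is increasing and concave on $[0,\infty[$, the latter is at least $(\Phi(1)-\frac12)/(1\vee\sigma)$, and $\Phi(1)-\frac12>0.3413$.
\end{proof}

{\footnotesize\noindent\textbf{Note on the references.} The results of \cite{CKM,S,Sh,VM} are quoted as they are stated in \cite{M}. Theorem and remark numbers for \cite{BCV,MS} refer to the arXiv versions.\par}
\end{document}
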